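# A Short Proof of Spatial Uniformity for Balanced Compartmental Reaction-Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seslija, van der Schaft and Scherpen showed that the closed compartmental model of a balanced mass action network tends to a spatially uniform equilibrium, provided that a persistency conjecture holds. We give a short, self-contained proof that does not assume the conjecture. It applies to every positive initial state on a connected mesh, with a diagonal diffusion matrix whose diagonal entries are positive continuous functions of the state. The proofs of persistency obtained in 2026 construct invariant regions. We replace that construction by one lemma on the maximizers of a linear function, applied to pieces of the trajectory itself. Convergence then follows in a few lines, without LaSalle's principle.

## 1. Introduction

Diffusion on its own evens out differences in concentration, but coupled with chemical reactions it can sustain spatial patterns. It is therefore useful to know which reaction networks cannot form patterns, whatever the diffusion coefficients. A standard setting for this question is a compartmental model. The spatial domain is divided into well-mixed cells, each governed by the kinetics $\dot x=f(x)$, and neighboring cells exchange matter.

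Seslija, van der Schaft and Scherpen (2012) derive such a model for networks with a thermodynamic equilibrium. Their main theorem says that all compartments converge to a common equilibrium. The proof combines a positivity lemma, separate energy estimates for reaction and diffusion, and LaSalle's principle. It also assumes *global persistency*: no concentration comes arbitrarily close to zero as $t\to\infty$. For a single compartment, removing this assumption amounts to proving the global attractor conjecture for detailed balanced networks.

After partial results such as those of Anderson (2011) and Gopalkrishnan, Miller and Shiu (2014), two general proofs of persistency are now available. Craciun (2026) constructs hypersurfaces that separate a trajectory from the boundary of the orthant, in a manuscript of some eighty pages. OpenAI (2026) gives the simplest earlier proof known to us, which Lv, Ni, Wang and He (2026) use for detailed balanced networks. It traps the trajectory in a polytope defined by a finite family of affine functions. The family is built by induction on the dimension: local families are constructed, verified, extended by compactness, and glued with offsets of different orders. A uniform tolerance estimate and an invariance argument for a nonsmooth barrier complete the proof. Diffusion between cells can be read as a set of first-order reactions (see, e.g., Mohamed, Pantea and Tudorascu, 2017). For constant diffusion coefficients, these results therefore already remove the persistency assumption.

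Our contribution is a simpler proof. From OpenAI (2026) we borrow the use of linear functions whose slopes approximate the rescaled logarithm of the state, and the closing observation that the initial state forces the slope to vanish. The new step is to choose the slope *after* the trajectory is given. A single linear function then suffices, and Lemma 1 obtains it from one identity. No family of affine functions, offsets, tolerances, gluing or invariant region is needed. The only outside facts used are the existence and continuation theorems for ordinary differential equations and the basic properties of limits along an ultrafilter.

Sections 2 and 3 recall the model and reduce it to a sign condition. Section 4 contains the whole proof, and Section 5 gives an example.

**Notation.** The set of vectors in $\mathbb R^q$ with strictly positive entries is $\mathbb R^q_+$. The maps $\mathrm{Ln}$ and $\mathrm{Exp}$, and quotients of vectors, act entry by entry. We write $|\cdot|$ for the maximum norm, $\mathbf 1$ for a vector of ones, $e_i$ for a standard basis vector, and $\otimes$ for the Kronecker product.

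## 2. Balanced Reaction Networks

**Stoichiometry and Kinetics.** Let $m$ species take part in $r$ reversible reactions. Reaction $l$ has a substrate complex $a_l\in\mathbb R^m$ and a product complex $b_l\in\mathbb R^m$, and the stoichiometric matrix $S$ has columns $b_l-a_l$. A mass action network is *balanced* if, at some $x^*\in\mathbb R^m_+$, the forward and reverse rates of each reaction $l$ take a common value $\kappa_l>0$. Its vector field is then

$$
f(x)=-\sum_{l=1}^r\kappa_l\Big[\exp\Big(b_l^{\mathsf T}\mathrm{Ln}\frac{x}{x^*}\Big)-\exp\Big(a_l^{\mathsf T}\mathrm{Ln}\frac{x}{x^*}\Big)\Big](b_l-a_l). \tag{1}
$$

This is the field $-ZB\mathcal K(x^*)B^{\mathsf T}\mathrm{Exp}\big(Z^{\mathsf T}\mathrm{Ln}(x/x^*)\big)$ of van der Schaft, Rao and Jayawardhana (2013), written one reaction at a time.

**Equilibria.** The *thermodynamic equilibria* are the positive states at which every bracket in (1) vanishes. They form the set

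$$
\mathcal E=\{x\in\mathbb R^m_+ : S^{\mathsf T}\mathrm{Ln}\,x=S^{\mathsf T}\mathrm{Ln}\,x^*\}.
$$

## 3. Compartmental Formulation

**The Closed Model.** Consider a mesh with $N$ vertices, and let $\mathbf d$ be the transpose of its vertex-edge incidence matrix. Vertex $j$ carries a compartment with volume $V_j>0$ and state $x^j\in\mathbb R^m_+$. Let $X$ stack the vectors $x^j$, let $F(X)$ stack the vectors $f(x^j)$, and let $X^*$ stack $N$ copies of $x^*$. The discrete Hodge matrices are $*_0=\mathrm{diag}(V_1,\dots,V_N)$ and a positive diagonal matrix $*_1$ indexed by the edges. With $W=*_0\otimes I_m$, the zero-flux model of Seslija et al. (2012) is

$$
W\dot X=-(\mathbf d\otimes I_m)^{\mathsf T}(*_1\otimes I_m)\,R_d(X)\,(\mathbf d\otimes I_m)\frac{X}{X^*}+WF(X). \tag{2}
$$

Throughout, the mesh is connected, and $R_d(X)$ is diagonal with diagonal entries that are positive and continuous on $\mathbb R^{mN}_+$. The original argument uses these properties too, connectedness tacitly. It also uses a uniform bound $R_d\ge\alpha I$ with $\alpha>0$ and a local Lipschitz condition, which we do not need.

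By a *solution* we mean a maximal forward solution in $\mathbb R^{mN}_+$. One exists from every positive initial state, and a solution that stays in a compact subset of $\mathbb R^{mN}_+$ is defined for all $t\ge0$ (Hartman, 1964, Chapter II).

**The Sign Condition.** Let $\mu=\mathrm{Ln}(X/X^*)$ be the chemical potential, with blocks $\mu^1,\dots,\mu^N$. Equation (2) has the form

$$
W\dot X=-\sum_k\varphi_k(X)\,s_k,\qquad \operatorname{sign}\varphi_k(X)=\operatorname{sign}\big(s_k^{\mathsf T}\mu\big), \tag{3}
$$

with finitely many constant vectors $s_k$ and continuous functions $\varphi_k$. Indeed, reaction $l$ in compartment $j$ contributes

$$
s_k=e_j\otimes(b_l-a_l),\qquad \varphi_k=V_j\kappa_l\big[\exp(b_l^{\mathsf T}\mu^j)-\exp(a_l^{\mathsf T}\mu^j)\big].
$$

Diffusion of species $i$ along the edge between $j$ and $j'$ contributes

$$
s_k=(e_j-e_{j'})\otimes e_i,\qquad \varphi_k=\omega_k(X)\big[\exp(\mu^j_i)-\exp(\mu^{j'}_i)\big],
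$$

where $\omega_k(X)>0$ is the corresponding diagonal entry of $(*_1\otimes I_m)R_d(X)$. In both cases the signs agree because $\exp$ is strictly increasing.

Since the mesh is connected,

$$
s_k^{\mathsf T}\mu=0\ \text{ for all }k\quad\Longleftrightarrow\quad x^1=\dots=x^N\in\mathcal E. \tag{4}
$$

We call such a state $X$ a *uniform equilibrium*.

## 4. Compartmental Dynamics

**A Lemma on Maximizers.** The following lemma involves no dynamics. It provides a linear function whose coefficients are the exponential growth rates of its own maximizers.

**Lemma 1.** *Let $Y_1,Y_2,\dots$ be nonempty compact subsets of $\mathbb R^q_+$, and let $C$ be a constant with $|\mathrm{Ln}\,y|\le Cn$ for all $n$ and all $y\in Y_n$. Then there is $w\in\mathbb R^q$ with the following property. Whenever $y^n$ maximizes $w^{\mathsf T}y$ over $Y_n$ for every $n$, some subsequence of $\frac1n\mathrm{Ln}\,y^n$ converges to $w$.*

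The idea is to start with large equal coefficients and lower them together, freezing each one when it meets the growth rate of its coordinate. The stopping level is an infimum, as in the fixed point argument of Tarski (1955).

*Proof.* To avoid repeated extraction of subsequences, we take limits along a fixed nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Every sequence in a compact metric space has such a limit. It is the ordinary limit of some subsequence, and it commutes with continuous maps (Hindman and Strauss, 1998, Section 3.5). For a nonnegative sequence $(\alpha_n)$ put

$$
\rho(\alpha_n)=\lim_{\mathcal U}\tfrac1n\ln\alpha_n\in[-\infty,\infty],\qquad \ln0=-\infty .
$$

For nonnegative sequences and a constant $c>0$, the sum $\alpha_n+c\beta_n$ is within constant factors of $\max\{\alpha_n,\beta_n\}$. Hence

$$
\rho(\alpha_n+c\beta_n)=\max\{\rho(\alpha_n),\rho(\beta_n)\}. \tag{5}
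$$

Let $h_n(w)=\max_{y\in Y_n}w^{\mathsf T}y$. A *selection* is a sequence $y=(y^n)$ with $y^n\in Y_n$. Put

$$
p_i(y)=\rho(y^n_i)\in[-C,C],\qquad g(w,y)=\rho\big(h_n(w)-w^{\mathsf T}y^n\big).
$$

A selection of maximizers for $w$ has $g(w,y)=-\infty$.

Consider triples $(w,J,\lambda)$ with $w\in\mathbb R^q$, $J\subseteq\{1,\dots,q\}$, $\lambda\in\mathbb R$, and $w_i=\lambda$ for $i\in J$. A selection $y$ *fits* the triple if

$$
g(w,y)<\lambda\qquad\text{and}\qquad p_i(y)<\lambda\ \text{ for all } i\in J .
$$

The triple is *admissible* if some selection fits it and every selection that fits it has $p_i(y)=w_i$ for all $i\notin J$.

The triple with $J=\{1,\dots,q\}$ and $\lambda=C+1$ is admissible, since maximizers fit it. Take an admissible triple $(w,J,\lambda)$ with $J$ as small as possible. If $J$ is empty, every selection of maximizers fits it and so satisfies $\lim_{\mathcal U}\frac1n\mathrm{Ln}\,y^n=w$, which proves the lemma. Suppose then that $J$ is nonempty.

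*Lowering the coefficients in $J$.* Let $w(\theta)$ be $w$ with its entries in $J$ replaced by $\theta$. Let $\Theta$ be the set of $\theta$ for which some selection fits $(w(\theta),J,\theta)$. It contains $\lambda$ and is bounded below by $-C$. For $\eta<\theta$ put $\Delta_n=h_n(w(\theta))-h_n(w(\eta))$, which is nonnegative because $Y_n\subset\mathbb R^q_+$. Every selection satisfies

$$
\big[h_n(w(\theta))-w(\theta)^{\mathsf T}y^n\big]+(\theta-\eta)\sum_{i\in J}y^n_i=\big[h_n(w(\eta))-w(\eta)^{\mathsf T}y^n\big]+\Delta_n ,
$$

and therefore, by (5),

$$
\max\Big\{g(w(\theta),y),\ \max_{i\in J}p_i(y)\Big\}=\max\big\{g(w(\eta),y),\ \rho(\Delta_n)\big\}. \tag{6}
$$

The left side does not depend on $\eta$, and it is less than $\theta$ exactly when $y$ fits $(w(\theta),J,\theta)$. For $\theta\in\Theta$, inserting such a $y$ in (6) gives two facts:

- (i) $\rho(\Delta_n)<\theta$ for every $\eta<\theta$.
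- (ii) The same $y$ fits $(w(\eta),J,\eta)$ for all $\eta<\theta$ close enough to $\theta$.

By (ii), the number $\lambda'=\inf\Theta$ does not belong to $\Theta$. Put $w'=w(\lambda')$.

*Shrinking $J$.* Let $\mathcal M$ be the set of selections with $g(w',y)<\lambda'$. It is nonempty, since it contains the maximizers for $w'$. By (i) and (6) with $\eta=\lambda'$, each $y\in\mathcal M$ fits $(w(\theta),J,\theta)$ for every $\theta\in\Theta$. Using admissibility at $\theta=\lambda$, and then taking the infimum over $\theta$, we obtain for all $y\in\mathcal M$

$$
p_i(y)=w'_i\ \ (i\notin J),\qquad p_i(y)\le\lambda'=w'_i\ \ (i\in J). \tag{7}
$$

Choose $z\in\mathcal M$ for which $J'=\{i\in J: p_i(z)<\lambda'\}$ is as large as possible. Then $z$ fits $(w',J',\lambda')$, and $J'\ne J$ because $\lambda'\notin\Theta$. Any $y$ that fits $(w',J',\lambda')$ lies in $\mathcal M$ and has $p_i(y)<\lambda'$ on $J'$. By (7) and the maximality of $J'$, it has $p_i(y)=w'_i$ for all $i\notin J'$. Thus $(w',J',\lambda')$ is admissible, contrary to the choice of $J$. ∎

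**Persistency.** Applying the lemma to initial pieces of a trajectory gives positivity, global existence and persistency together.

**Corollary 2.** *Every solution of (2) with $X(0)\in\mathbb R^{mN}_+$ stays in a compact subset of $\mathbb R^{mN}_+$, and hence is defined for all $t\ge0$.*

*Proof.* Suppose that $\mu(t)$ is unbounded on the interval of existence. Let $t_n$ be the first time at which $|\mu(t)-\mu(0)|=n$. Since $\mathrm{Ln}(WX)-\mu$ is a constant vector, Lemma 1 applies to the sets

$$
Y_n=\{WX(t):0\le t\le t_n\}
$$

and yields a vector $w$. The set

$$
\Gamma=\{u:\ (s_k^{\mathsf T}u)(s_k^{\mathsf T}w)>0\ \text{ whenever } s_k^{\mathsf T}w\ne0\}
$$

is an open cone containing $w$. By (3),

$$
\frac{d}{dt}\,w^{\mathsf T}WX=-\sum_k\varphi_k(X)\,s_k^{\mathsf T}w\le0\qquad\text{whenever }\mu\in\Gamma. \tag{8}
$$

Let $\tau_n$ be the *earliest* time at which $w^{\mathsf T}WX$ attains its maximum over $[0,t_n]$. By the lemma, $\mu(\tau_n)/n\to w$ along a subsequence, so $\mu(\tau_n)\in\Gamma$ for all large $n$ in that subsequence. For these $n$ we must have $\tau_n=0$. Otherwise (8) would hold on an interval ending at $\tau_n$, and the maximum would be attained earlier. Hence $w=\lim\mu(0)/n=0$.

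But then every point of $Y_n$ is a maximizer, including $WX(t_n)$. The lemma now gives $\mu(t_n)/n\to0$ along a subsequence, which contradicts $|\mu(t_n)-\mu(0)|=n$. ∎

**Spatial Uniformity.** The last step uses the free energy of Horn and Jackson (1972), with the classical freedom to center it at any equilibrium (see also Sontag, 2001). Lv et al. (2026) likewise avoid LaSalle's principle, by a bounded-speed descent argument.

**Theorem 3.** *Consider the closed compartmental model (2) of a balanced mass action network on a connected mesh, with $R_d$ diagonal, positive and continuous. For every $X(0)\in\mathbb R^{mN}_+$, every solution exists and is positive for all $t\ge0$, and there is $\bar x\in\mathcal E$ such that*

$$
\lim_{t\to\infty}x^j(t)=\bar x,\qquad j=1,\dots,N .
$$

*Proof.* Existence and positivity are given by Corollary 2. For a uniform equilibrium $A$ put

$$
G_A(X)=\sum_{i=1}^{mN}W_{ii}\Big(X_i\ln\frac{X_i}{A_i}-X_i+A_i\Big).
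$$

The $i$-th summand vanishes at $X_i=A_i$ and increases strictly as $X_i$ moves away from $A_i$. So $G_A\ge0$, and $G_A(X)\to0$ if and only if $X\to A$. By (4) we have $s_k^{\mathsf T}\mathrm{Ln}(X/A)=s_k^{\mathsf T}\mu$, so (3) gives

$$
\frac{d}{dt}G_A(X)=-\Sigma(X),\qquad \Sigma(X):=\sum_k\varphi_k(X)\,s_k^{\mathsf T}\mu . \tag{9}
$$

By (3) and (4), the continuous function $\Sigma$ is nonnegative and vanishes only at uniform equilibria.

Taking $A=X^*$ shows that $\int_0^\infty\Sigma(X(t))\,dt<\infty$. Hence $\Sigma(X(t_n))\to0$ for some times $t_n\to\infty$. By Corollary 2 we may assume that $X(t_n)\to\bar X\in\mathbb R^{mN}_+$. Then $\Sigma(\bar X)=0$, so $\bar X$ is a uniform equilibrium.

Now take $A=\bar X$. The function $G_{\bar X}(X(t))$ is nonincreasing and tends to zero along $t_n$. It therefore tends to zero, and $X(t)\to\bar X$. ∎

**Remark 1.** If persistency is assumed, as in Seslija et al. (2012), Lemma 1 and Corollary 2 can be skipped. The concentrations are then eventually bounded below by a positive constant, and (9) with $A=X^*$ bounds them above. The proof of Theorem 3, applied to the tail of the trajectory, is thus the entire proof of the conditional statement.

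**Remark 2.** The limit does not depend on $R_d$. Diffusion cancels in $\sum_jV_j\dot x^j$, so $\bar x$ differs from the initial mean $\sum_jV_jx^j(0)/\sum_jV_j$ by a vector in $\operatorname{im}S$. Two points $x,x'\in\mathcal E$ with this property satisfy $(x-x')^{\mathsf T}(\mathrm{Ln}\,x-\mathrm{Ln}\,x')=0$, and hence coincide. Moreover, (9) shows that every uniform equilibrium is Lyapunov stable.

**Remark 3.** The proofs use the model only through (3) and (4). Theorem 3 therefore remains true when the constants $\kappa_l$ are replaced by positive continuous functions of the state. It also remains true when $\exp$ in (1) is replaced by a continuous strictly increasing function, the same for all complexes.

## 5. Chemical Example

The following example shows why the decay of energy has to be supplemented by Corollary 2. Take the autocatalytic reaction $P+Q\rightleftharpoons2P$ with unit rate constants, and let $x_1,x_2$ be the concentrations of $P,Q$. Then $x^*=(1,1)^{\mathsf T}$ and

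$$
f(x)=x_1(x_2-x_1)\begin{pmatrix}1\\-1\end{pmatrix},\qquad \mathcal E=\{x\in\mathbb R^2_+:x_1=x_2\}.
$$

Join two compartments of unit volume, and start from $x^1(0)=(\varepsilon,4-3\varepsilon)^{\mathsf T}$ and $x^2(0)=(\varepsilon,\varepsilon)^{\mathsf T}$ with $0<\varepsilon<1$.

For constant $R_d$, the boundary state $x^1=x^2=(0,2)^{\mathsf T}$ is stationary and has the same total mass as the initial state. Its energy $G_{X^*}$ is $4\ln2$, while the initial energy tends to $8\ln2$ as $\varepsilon\to0$. For small $\varepsilon$, comparing masses and energies thus leaves open the extinction of $P$. Corollary 2 excludes it, and by Theorem 3 and Remark 2 both compartments converge to $(1,1)^{\mathsf T}$.

## 6. Concluding Observations

The convergence of a closed, connected, balanced compartmental network rests on one property: each flux has the sign of the potential difference that drives it. This property makes the free energy nonincreasing. It also makes each linear function $w^{\mathsf T}WX$ nonincreasing while the chemical potential points nearly along $w$. Lemma 1 turns the second fact into persistency, and the first then gives convergence.

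The proof gives no explicit lower bound on the concentrations and no invariant polytope. For the latter, the longer construction of OpenAI (2026) remains the reference. The argument is also finite-dimensional, and it gives no estimates that are uniform under refinement of the mesh. Such estimates would be a natural step toward the underlying partial differential equation.

## References

Anderson, D. F. (2011). A proof of the global attractor conjecture in the single linkage class case. *SIAM J. Appl. Math.*, 71, 1487–1508.

Craciun, G. (2026). Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860, version 3 (first version 2015).

Gopalkrishnan, M., Miller, E., and Shiu, A. (2014). A geometric approach to the global attractor conjecture. *SIAM J. Appl. Dyn. Syst.*, 13, 758–797.

Hartman, P. (1964). *Ordinary Differential Equations*. Wiley.

Hindman, N., and Strauss, D. (1998). *Algebra in the Stone–Čech Compactification*. De Gruyter.

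Horn, F., and Jackson, R. (1972). General mass action kinetics. *Arch. Rational Mech. Anal.*, 47, 81–116.

Lv, H., Ni, C., Wang, M., and He, S. (2026). Global convergence of detailed balanced mass action systems. arXiv:2610.30808.

Mohamed, F., Pantea, C., and Tudorascu, A. (2017). Chemical reaction-diffusion networks; convergence of the method of lines. arXiv:1704.01073.

OpenAI (2026). Boundedness and persistence of weakly reversible mass-action systems. Preprint dated September 25, 2026, github.com/openai/math.

Seslija, M., van der Schaft, A., and Scherpen, J. M. A. (2012). Hamiltonian perspective on compartmental reaction-diffusion networks. arXiv:1212.4999.

Sontag, E. D. (2001). Structure and stability of certain chemical networks and applications to the kinetic proofreading model of T-cell receptor signal transduction. *IEEE Trans. Automat. Control*, 46, 1028–1047.

Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.*, 5, 285–309.

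van der Schaft, A., Rao, S., and Jayawardhana, B. (2013). On the mathematical structure of balanced chemical reaction networks governed by mass action kinetics. *SIAM J. Appl. Math.*, 73, 953–973.
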